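# One-Sided Learnability in Model Inference, With and Without an Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nienhuys-Cheng and Polman proved that two classes of logic programs with a fixed number of clauses are PAC-learnable from polynomially many examples. We ask whether these classes can be learned without ever asserting a false fact, and whether an oracle for the truth of ground atoms makes a difference. We answer this for every finite language. Given a binary function symbol, context free programs of two clauses require $2^{\Omega(n)}$ examples of size at most $n$, whatever form the hypothesis takes. With the oracle, context free programs of $c$ clauses are learnable in time $n^{O(c)}$, and an exponent linear in $c$ is necessary. In the more general class, the oracle suffices exactly when all predicates are unary or all function symbols are. Otherwise three clauses defeat it. We also refute the conjecture that context free models are closed under intersection.

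## 1 Introduction and Preliminaries of One-Sided Learning

Model inference [17] is the task of finding a logic program from facts about its least Herbrand model. Nienhuys-Cheng and Polman [12] treated it as a PAC-learning problem. They showed that polynomially many examples suffice for the context free programs, and for a larger class that we call the subterm programs, if the numbers of clauses and literals are fixed. The theory that is learned may imply false facts. They therefore proposed the study of one-sided error, and conjectured that their classes of context free models are closed under intersection.

The conjecture is false (Proposition 3), but this does not decide learnability. A learner may use hypotheses from outside the class. In the original settings of both Shapiro [17] and Valiant [19], it may also consult an oracle.

**Question.** Can these classes be learned by an algorithm that asserts only true facts, if its hypothesis may take any form? When does it need the oracle?

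The answer, Theorem 12, depends only on the arities in the language, and it separates the two classes. The table shows what an efficient learner needs when the number of clauses is fixed and at least three.

| Language | Context free programs | Subterm programs |
|---|---|---|
| No function of arity $\ge2$ | examples | examples |
| A function of arity $\ge2$, only unary predicates | examples and oracle | examples and oracle |
| A function and a predicate of arity $\ge2$ | examples and oracle | not learnable even with both |

All positive results hold in polynomial time. All negative results are unconditional lower bounds of $2^{\Omega(n)}$. There are only $2^{O(n)}$ atoms of size at most $n$, so these bounds are matched by learning atoms by rote.

**Basic notions** We fix a finite first order language $\mathcal L$ with a constant $a$ and with $p\ge1$ predicates, of arities between $1$ and $A$. The *size* of an atom is the number of occurrences of variables, constants and function symbols in its arguments. A concept is a set of ground atoms. Implicit constants may depend on $\mathcal L$.

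**Definition one-sided learner.** A *one-sided learner* for a class $\mathcal M$ receives $\varepsilon,\delta$ and $n$. It may draw examples from an unknown distribution on the atoms of size at most $n$ in a target $M\in\mathcal M$. A learner *with an oracle* may also ask whether a ground atom, of any size, is in $M$. For every target and distribution, with probability at least $1-\delta$, it must output a description of a set $H$ such that

$$H\subseteq M\qquad\text{and}\qquad \Pr(M\setminus H)\le\varepsilon .$$

A *call* is a request for an example or a question to the oracle. A learner is *efficient* if it runs in time polynomial in $n$, $1/\varepsilon$ and $1/\delta$, and membership in $H$ can be decided in time polynomial in these and in the size of the atom.

## 2 Programs and Models

A program $T$ is a finite set of definite clauses, and $M(T)$ is its least Herbrand model. A *fact* of $T$ is a clause with empty body.

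**Definition classes of programs.**

1. $T$ is a *subterm program* if, in each clause, every argument in the body is a subterm of an argument of the head. This is the class of [12, Section 6].
2. $T$ is *context free* if each clause is a fact or has the form $P(t_1,\dots,t_m)\leftarrow P(X_1,\dots,X_m)$, with $X_i$ occurring in $t_i$. This is the class of [12, Section 5], which goes back to [15].
3. A subterm program is *descending* if, in each ground instance of a clause, every body atom has smaller size than the head.

A context free program becomes descending when its tautologies are deleted.

**Subgoals** For a ground atom $\alpha$ of size at most $n$, let $\mathrm{Sub}(\alpha)$ be the set of atoms whose arguments are all subterms of arguments of $\alpha$. It has at most $pn^A$ elements. If a ground instance of a subterm clause has its head in $\mathrm{Sub}(\alpha)$, then its body lies there too. So a derivation of $\alpha$ from a subterm program $T$ stays inside $\mathrm{Sub}(\alpha)$. Forward chaining therefore decides whether $\alpha\in M(T)$ in polynomial time.

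**Lists** If $\mathcal L$ has a function $f$ of arity at least 2, we write $[t\mid t']$ for $f(t,t',a,\dots,a)$. We use Prolog's list notation, with $a$ as the empty list. The *suffixes* of a term are the term itself and, if it is $[t\mid t']$, the suffixes of $t'$.

Our constructions use a unary predicate $P$ or a binary predicate $Q$. A predicate of larger arity serves equally well. We fill its extra places with $a$ in facts and examples, and with new variables, the same in head and body, in the other clauses.

## 3 How to Prove or Refute One-Sided Learnability

Both tools in this section are versions of standard arguments (see [1]).

**Lemma 1.** Suppose a procedure maintains a set $H\subseteq M$, which it updates when given an atom of $M\setminus H$ of size at most $n$. Suppose that at most $B$ updates can occur. Then there is a one-sided learner drawing at most $(B+1)m$ examples, where $m=\lceil\varepsilon^{-1}\ln((B+1)/\delta)\rceil$.

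*Proof.* Draw $m$ examples. If all are in $H$, output $H$. Otherwise update with one that is not, and repeat. There are at most $B+1$ rounds. In each, the probability of accepting an $H$ of error above $\varepsilon$ is at most $(1-\varepsilon)^m\le\delta/(B+1)$. $\square$

**Lemma 2.** Let $s\ge3$, let $\alpha_1,\dots,\alpha_s$ have size at most $n$, and let $M_1,\dots,M_s\in\mathcal M$ satisfy

$$\alpha_i\in M_j\iff i\ne j .$$

Then a one-sided learner for $\mathcal M$ without an oracle needs at least $s/4$ calls when $\varepsilon=\delta=1/4$. The same holds with an oracle if there is a set $M_*$ such that the symmetric differences $M_j\,\Delta\,M_*$ are pairwise disjoint.

*Proof.* Let the learner make at most $m$ calls. Choose $j$ uniformly at random. Take $M_j$ as the target, with the uniform distribution on $\{\alpha_i:i\neq j\}$.

Compare this with an ideal run, in which examples are uniform on all $s$ atoms, any questions are answered according to $M_*$, and at most $m$ calls are allowed. The ideal run is independent of $j$. Say that it *touches* $j$ if it draws $\alpha_j$ or asks about an atom of $M_j\,\Delta\,M_*$. This has probability at most $m/s$. By redrawing $\alpha_j$ whenever it occurs, we can couple the runs so that they agree unless $j$ is touched.

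A successful output contains at least $3(s-1)/4$ of the $s$ atoms. So it omits at most $(s+3)/4$ of them, and $\alpha_j$ is among those omitted. By independence, the ideal output has these two properties with probability at most $(s+3)/(4s)\le1/2$. Hence $3/4\le m/s+1/2$. $\square$

## 4 The Class of Context Free Models

**Intersections** We first show that an intersection can leave the context free models altogether.

**Proposition 3.** In the language with unary $P$, binary $f$ and constant $a$, there are two context free programs of two clauses such that the intersection of their models is not the model of any context free program.

*Proof.* Put $b_0=a$, $b_1=[b_0]$ and $b_2=[b_1]$. For $i=0,1$, the program

$$P([b_i\mid L]).\qquad P([X\mid L])\leftarrow P(L).$$

defines the lists that have $b_i$ as an entry. Suppose a context free program $T$ defines the lists that have both entries. Let $t=[b_0,b_2,\dots,b_2,b_1]$ be much longer than every clause of $T$. No proper subterm of $t$ has both entries, so $P(t)$ is an instance of a fact of $T$.

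This fact has the form $P([t_1,\dots,t_j\mid Y])$, where the variable $Y$ is matched to a long suffix of $t$. That suffix is not a subterm of any entry, so $Y$ does not occur in $t_1,\dots,t_j$. Changing the value of $Y$ to $a$, we derive a list without the entry $b_1$, a contradiction. $\square$

**A test for inequality** Now let $\mathcal L$ be any language with a function of arity at least 2. We construct a pattern that recognizes every word but one.

Let $g_0,\dots,g_{K-1}$ be all the function symbols and constants of $\mathcal L$, so $K\ge2$. Put $e_h=g_h(a,\dots,a)$. Let

$$\mu=[\,g_0(\bar Y_0),\dots,g_{K-1}(\bar Y_{K-1})\,],$$

with all variables distinct. Let $\nu_h(X)$ be the list $[e_0,\dots,e_{K-1}]$ with its entry $e_h$ replaced by $X$. For ground $t$, the term $\nu_h(t)$ is an instance of $\mu$ exactly when the outermost symbol of $t$ is $g_h$.

Fix $r\ge1$ and put $k=Kr$. Let $\tau$ be the list with positions $0,\dots,3k-2$ in which

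- position $Ki+h$ holds $\nu_h(X_i)$, for $0\le i<r$ and $0\le h<K$;
- position $2k-1$ holds $[a]$;
- every other position holds $a$.

The *word* of a ground instance $\tau\theta$ is the $u\in\{0,\dots,K-1\}^r$ such that $X_i\theta$ has outermost symbol $g_{u_i}$. Substituting $e_{u_i}$ for $X_i$ gives an instance $t_u$ with word $u$ and size $O(r)$. Put $\mathrm{pos}(u)=\{Ki+u_i:0\le i<r\}$.

For a word $w$, let

$$\lambda_w=[\,y_0,\dots,y_{2k-1}\mid L\,].$$

Here $y_0=\mu$, and $y_{2k-1-j}=a$ for each $j\in\mathrm{pos}(w)$. The remaining entries are distinct new variables. No variable occurs twice in $\lambda_w$, and none is shared with $\tau$.

**Lemma 4.** A ground instance of $\tau$ with word $u$ has a suffix that is an instance of $\lambda_w$ if and only if $u\ne w$.

*Proof.* A matching suffix has at least $2k$ entries, so it starts at a position $q\le k-1$. Its first entry matches $\mu$ exactly when $q\in\mathrm{pos}(u)$.

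For $j\in\mathrm{pos}(w)$, the pattern requires $a$ at position $q+2k-1-j$. This position is at least $k$, so it holds $a$ exactly when $q\ne j$. The suffix therefore matches if and only if $q\in\mathrm{pos}(u)\setminus\mathrm{pos}(w)$. Such a $q$ exists if and only if $u\neq w$. $\square$

**Theorem 5.** If $\mathcal L$ has a function of arity at least 2, then one-sided learning of context free programs of two clauses, without an oracle, requires $2^{\Omega(n)}$ examples.

*Proof.* Let $M_w$ be the model of

$$P(\lambda_w).\qquad P([X\mid L])\leftarrow P(L).$$

It contains $P(t)$ exactly when a suffix of $t$ is an instance of $\lambda_w$. By Lemma 4, $P(t_u)\in M_w$ if and only if $u\ne w$. These atoms have size at most $n$ for some $r=\Omega(n)$. Apply Lemma 2 with $s=K^r$. $\square$

**Remark.** The intersections of these models shatter all $K^r$ atoms $P(t_u)$. Thus closing the class under intersection raises its VC-dimension from polynomial to exponential.

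## 5 A Class Learnable from Examples Alone

The fact $P(\lambda_w)$ has many variables, and this is unavoidable. We will show that examples suffice when each clause has a bounded number of distinct variables, however often they occur.

Even with one variable, an atom can have exponentially many generalizations, so we cannot list the candidate clauses. We guess the values of the variables instead, and reconstruct the clause from them.

**Lemma 6.** Let $C$ be an unknown clause with variables among $X_1,\dots,X_v$. Suppose we are given pairs $(\theta_i,C\theta_i)$ for $i=1,\dots,j$, where $j\ge1$ and each $\theta_i$ assigns ground terms to $X_1,\dots,X_v$. In polynomial time we can compute a clause $C^*$ and a number $\rho\in\{0,\dots,v\}$ such that

1. $C^*$ is an instance of $C$, and each $C\theta_i$ is an instance of $C^*$;
2. adding a pair $(\theta,C\theta)$ increases $\rho$, unless $C\theta$ is already an instance of $C^*$.

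*Proof.* Let the function symbols and constants act coordinatewise on $j$-tuples of ground terms. Let $\mathcal A$ be the algebra generated by the tuples $x_h=(X_h\theta_1,\dots,X_h\theta_j)$ for $1\le h\le v$.

Call an element of $\mathcal A$ *basic* if it is not of the form $g(y_1,\dots,y_m)$ with $m\ge0$ and all $y_i\in\mathcal A$. Every generating set of $\mathcal A$ contains the basic elements, so their number $\rho$ is at most $v$.

A tuple can be written as $g(y_1,\dots,y_m)$ in at most one way, and the $y_i$ then have smaller first coordinates. By induction, every element of $\mathcal A$ is the value of a unique term in the basic elements. A tuple lies in $\mathcal A$ exactly when it is some $x_h$ or it decomposes into members of $\mathcal A$. This recursion finds the basic elements and the unique terms in polynomial time.

Name the basic elements by variables. Let $\sigma$ send $X_h$ to the term for $x_h$, and put $C^*=C\sigma$. For an argument $t$ of $C$, the term $t\sigma$ is the unique term for $(t\theta_1,\dots,t\theta_j)$. So $C^*$ can be computed from the pairs alone. Replacing each basic element by its $i$-th coordinate turns $C^*$ into $C\theta_i$. This proves 1.

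Now add a pair, obtaining $\mathcal A'$ and $\rho'$. Dropping the last coordinate is a homomorphism from $\mathcal A'$ onto $\mathcal A$. The images of the new basic elements generate $\mathcal A$, so they include all the old ones. Hence $\rho'\ge\rho$.

If $\rho'=\rho$, the new basic elements map bijectively to the old ones. By uniqueness of terms, $\sigma$ and $C^*$ are then unchanged up to renaming. By 1, $C\theta$ is an instance of $C^*$. $\square$

**Theorem 7.** For fixed $c,l,v$, the subterm programs of at most $c$ clauses, each with at most $l$ literals and $v$ distinct variables, have an efficient one-sided learner without an oracle.

*Proof.* A *draft* consists of $c$ lists of pairs, each pair being a ground substitution for $X_1,\dots,X_v$ and a ground clause. We obtain its program by running the computation of Lemma 6 on each nonempty list. A draft is discarded if a list has more than $v+1$ pairs, if the computation fails, or if the result is not a subterm program.

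We keep a set of drafts, starting with the empty one. The hypothesis $H$ is the intersection of the models of their programs.

Given $\alpha\in M\setminus H$, choose a draft whose program does not derive $\alpha$. Replace it by all drafts obtained by appending one pair $(\theta,\gamma)$ to one list. Here the values of $\theta$ range over subterms of arguments of $\alpha$, and $\gamma$ is a sequence of at most $l$ atoms of $\mathrm{Sub}(\alpha)$, read as a clause. There are at most $N=cl\,n^v(pn^A)^l$ such extensions.

Let $C_1,C_2,\dots$ be the target clauses. Call a draft *good* if its $i$-th list consists of pairs $(\theta,C_i\theta)$, and in each list every pair after the first increases $\rho$. The program of a good draft consists of instances of target clauses. So a good draft is not discarded, and its model is contained in $M$.

The empty draft is good. Suppose a good draft is replaced on account of $\alpha$. A derivation of $\alpha$ from the target must use a ground instance $C_i\theta$ that is not an instance of any clause of the draft's program. Give the variables absent from $C_i$ arbitrary subterms of $\alpha$ as values. Appending $(\theta,C_i\theta)$ to list $i$ is then one of our extensions, and it is good by Lemma 6. Thus a good draft is always present, and $H\subseteq M$.

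All drafts that are kept form a tree of degree at most $N$ and depth at most $c(v+1)$. Each update uses up one node. Hence the number of updates and the time to evaluate $H$ are polynomial, and Lemma 1 applies. $\square$

## 6 Learning with an Oracle

In Theorem 5, the learner cannot tell which suffix makes an example true. An oracle reveals this, because it lets the learner find a smallest true subgoal that it cannot yet derive. We will see that this is enough, with no bound on the number of variables or literals.

**Features** A *path* in an atom $\beta$ is a nonempty sequence of argument positions. It leads to a subterm $\beta|_\pi$. For a ground atom $\beta$ and a set $I$ of ground atoms, let $F(\beta,I)$ consist of the following *features*:

1. the predicate of $\beta$;
2. $(\pi,g)$, whenever $\beta|_\pi$ has outermost symbol $g$;
3. $(\pi,\pi')$, whenever $\beta|_\pi=\beta|_{\pi'}$;
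4. $(R,\pi_1,\dots,\pi_m)$, whenever $R(\beta|_{\pi_1},\dots,\beta|_{\pi_m})\in I$.

This set grows with $I$ and depends only on $\beta$ and $I\cap\mathrm{Sub}(\beta)$.

A subterm clause $C$ also determines a set $F_C$ of features. Those of the first three kinds record the predicate, the non-variable symbols and the repeated variables of its head. For each body atom we add one feature of the fourth kind, using paths at which its arguments occur in the head. Then

$$F_C\subseteq F(\beta,I)\iff \beta\text{ is the head of a ground instance of }C\text{ with body in }I. \tag{1}$$

We will use the following theorem of Frankl [7]. Let $E_1,\dots,E_m$ and $D_1,\dots,D_m$ be sets with $|E_i|\le N$ and $|D_i|\le c$. If $E_i\cap D_i=\emptyset$ for all $i$, and $E_i\cap D_j\ne\emptyset$ for all $i<j$, then $m\le\binom{N+c}{c}$.

**Theorem 8.** For fixed $c$, the descending programs of at most $c$ clauses have an efficient one-sided learner with an oracle. For fixed $\varepsilon$ and $\delta$ its running time is $n^{O(c)}$. In particular, this holds for context free programs.

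*Proof.* Let $T$ be the target program and $M=M(T)$. Call a set of features *justified* if it contains $F_C$ for some $C\in T$. The learner keeps a list $\mathcal E$ of justified sets, initially empty.

Call a set $G$ *forced* if every set of at most $c$ features that meets all members of $\mathcal E$ also meets $G$. Supersets of forced sets are forced. So the operator

$$I\mapsto\{\beta: F(\beta,I)\text{ is forced}\}$$

is monotone. We let $H$ be its least fixed point.

*No false atoms.* Suppose $G$ is not justified. Pick one feature from $F_C\setminus G$ for each $C\in T$. These features form a set of size at most $c$ that meets every justified set and misses $G$. So every forced set is justified. By (1), the operator maps $M$ into $M$. Hence $H\subseteq M$.

*Updates.* Given $\alpha\in M\setminus H$, ask the oracle about all of $\mathrm{Sub}(\alpha)$. Choose $\beta$ of least size in $\mathrm{Sub}(\alpha)\cap(M\setminus H)$, and append $F(\beta,H)$ to $\mathcal E$.

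Since $\beta\in M$, it is the head of a ground instance of a target clause with body in $M$. The body atoms lie in $\mathrm{Sub}(\alpha)$ and are smaller than $\beta$, so they lie in $H$. By (1), the appended set is justified. It was not forced before the update, since $H$ is a fixed point and $\beta\notin H$.

*Number of updates.* Let $E_1,E_2,\dots$ be the appended sets. An atom of $\mathrm{Sub}(\alpha)$ has at most $An$ paths, so

$$|E_j|\le N=1+An+(An)^2+p(An)^A .$$

As $E_j$ was not forced, some set $D_j$ of at most $c$ features meets $E_1,\dots,E_{j-1}$ and misses $E_j$. By Frankl's theorem, there are at most $\binom{N+c}{c}=n^{O(c)}$ updates.

*Time.* A set $G$ fails to be forced exactly when some set of at most $c$ features meets all the sets $E_j\setminus G$. We decide this by repeatedly taking a set not yet met and trying each of its elements. The search has degree at most $N$ and depth at most $c$. For any atom $\alpha$, we compute $H\cap\mathrm{Sub}(\alpha)$ by iterating the operator inside $\mathrm{Sub}(\alpha)$. Lemma 1 completes the proof. $\square$

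**Remark.** Since $H\subseteq M$, no negative example is ever misclassified. The same procedure is therefore a polynomial time PAC-algorithm with membership queries in the usual two-sided sense. Its hypothesis need not be the model of a program of $c$ clauses.

**The exponent** The number of clauses cannot be removed from the exponent, even if we count only calls.

**Proposition 9.** Fix $r\ge1$. In the language with unary $P$, binary $f$ and constant $a$, one-sided learning of context free programs of $2r+3$ clauses requires $\Omega_r(n^r)$ calls, even with an oracle.

*Proof.* Let $k=\lfloor n/(6r)\rfloor\ge4$. A *frame* is a ground instance of

$$\Phi=[\,[X_{1,1},\dots,X_{1,k}],\dots,[X_{r,1},\dots,X_{r,k}]\,].$$

For $w\in\{1,\dots,k-1\}^r$, take the three clauses

$$P(f(X,Y))\leftarrow P(X).\qquad P(f(X,Y))\leftarrow P(Y).\qquad P([a,f(X,Y)\mid L]).$$

For each $j\le r$, add two facts: $P(\Phi)$ with $X_{j,w_j}$ replaced by $a$, and $P(\Phi)$ with $X_{j,w_j+1}$ replaced by $f(X,Y)$. The model $M_w$ contains $P(t)$ exactly when a subterm of $t$ matches a fact.

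Let $\alpha_u=P(t)$, where $t$ is the frame whose $j$-th row has $u_j$ entries $[a]$, followed by entries $a$. Its size is at most $6rk$. No subterm of $t$ matches the third clause, and no proper subterm is a frame. The term $t$ itself matches one of the two facts for $j$ exactly when $u_j\ne w_j$. So $\alpha_u\in M_w$ if and only if $u\ne w$.

Let $M_*$ contain $P(t)$ whenever some subterm of $t$ is a frame or matches the third clause. Then $M_w\subseteq M_*$. If $P(t)\in M_*\setminus M_w$, then $t$ contains a frame. In each row of this frame, the entries other than $a$ come first. The frame matches none of the added facts, so its $j$-th row has exactly $w_j$ such entries. Thus $t$ determines $w$, and Lemma 2 applies with $s=(k-1)^r$. $\square$

## 7 The Class of Subterm Models

A subterm program may contain cycles, so it need not be descending. With unary predicates, cycles can be unfolded.

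**Lemma 10.** If all predicates are unary, every subterm program $T$ of $c$ clauses has the same model as a descending program of at most $c2^c$ clauses.

*Proof.* Call a body atom *lower* if its argument is a proper subterm of the head's argument. Every other body atom has the same argument as the head. Rename the clauses apart. For $S\subseteq T$, let $S^\circ$ be the propositional program obtained by deleting the lower atoms and then all arguments.

Consider each nonempty $S$ whose head arguments have a most general unifier $\theta$, with common instance $t_S$. For each predicate $R$ derivable from $S^\circ$, form the clause with head $R(t_S)$ whose body consists of all lower atoms of $S$, instantiated by $\theta$. These clauses make up a descending program $T'$ of at most $c2^c$ clauses. Each follows from $T$, so $M(T')\subseteq M(T)$.

Conversely, let $R(t)\in M(T)$. We use induction on the size of $t$. Let $S$ consist of the clauses whose head argument matches $t$ and whose lower atoms are then in $M(T)$. Every atom with argument $t$ is derived by a clause of $S$, so $R$ is derivable from $S^\circ$. The corresponding clause of $T'$ has a ground instance with head $R(t)$ and with smaller body atoms in $M(T)$. By induction these are in $M(T')$, and so is $R(t)$. $\square$

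**Hiding the derivation** With a binary predicate, a cycle can make all subgoals true once the main goal is true. The oracle then no longer shows where the derivation began.

**Theorem 11.** If $\mathcal L$ has a function and a predicate of arity at least 2, then one-sided learning of subterm programs of three clauses, with at most two literals each, requires $2^{\Omega(n)}$ calls, even with an oracle.

*Proof.* With the terms of Section 4, let $M_w$ be the model of

$$Q(\tau,\lambda_w).$$
$$Q(Z,[X\mid L])\leftarrow Q(Z,L).$$
$$Q(Z,Y)\leftarrow Q(Z,Z).$$

The first argument never changes during a derivation, so we can treat each of its values $t$ separately.

1. If $t$ is not an instance of $\tau$, then no atom $Q(t,y)$ is derivable.
2. Let $t$ be an instance of $\tau$ with word different from $w$. By Lemma 4, the first clause gives $Q(t,y)$ for a suffix $y$ of $t$. The second then gives $Q(t,t)$, and the third gives $Q(t,y)$ for every ground $y$.
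3. Let $t$ be an instance of $\tau$ with word $w$. The first two clauses give $Q(t,y)$ exactly when a suffix of $y$ is an instance of $\lambda_w$. By Lemma 4 this excludes $y=t$. So the third clause never applies, and $Q(t,t)\notin M_w$.

It follows that $Q(t_u,t_u)\in M_w$ if and only if $u\ne w$.

Let $M_*$ consist of all ground atoms $Q(t,y)$ in which $t$ is an instance of $\tau$. Every atom of $M_w\,\Delta\,M_*$ has a first argument with word $w$, so these sets are pairwise disjoint. Apply Lemma 2 with $s=K^r$ and $r=\Omega(n)$. $\square$

The first two clauses above are context free. Thus adding one fixed clause destroys the learnability established in Theorem 8.

**Theorem 12.** Fix $c\ge3$ and $l\ge2$, and consider programs of at most $c$ clauses with at most $l$ literals each.

1. Without an oracle, each of the two classes has an efficient one-sided learner if and only if $\mathcal L$ has no function of arity at least 2.
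2. With an oracle, the context free programs always have one.
3. With an oracle, the subterm programs have one if and only if $\mathcal L$ has no function of arity at least 2 or has only unary predicates.

In each negative case, $2^{\Omega(n)}$ calls are necessary.

*Proof.* If no function has arity at least 2, then each term contains at most one variable. A subterm clause then has at most $A$ variables, and Theorem 7 applies. The other positive statements follow from Theorem 8 and Lemma 10. The negative statements are Theorems 5 and 11. $\square$

## 8 Conclusions

The two classes of [12] are both polynomial sample learnable, but they differ once false assertions are forbidden. With few variables, positive examples suffice for both. With many variables, the learner needs information about why an example is true. An oracle supplies that information for context free programs, whereas a cyclic subterm program can conceal it.

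**Open Problems** We do not know whether the learner of Theorem 8 can be made to output a program of $c$ clauses. Theorem 11 leaves open the case of two clauses with an oracle. Finally, for unary predicates, Lemma 10 leads to an exponent of order $c2^c$, while Proposition 9 only shows that order $c$ is necessary.

## 9 Related Work

One-sided learning from positive examples and membership queries is the model of Valiant [19]. Without queries, its connection with intersections is due to Natarajan [11]; see also Kivinen [9]. Hanneke, Mehrotra, Velegkas and Zampetakis [8] recently studied Valiant's model for general classes, placing it between PAC-learning and learning from positive examples alone. Theorem 12 shows that all three levels occur among the classes of [12].

Shinohara [18] showed that length-bounded elementary formal systems with boundedly many clauses can be identified in the limit from positive data. Arimura, Ishizaka and Shinohara [4] obtained polynomial update time for a subclass of the two-clause context free programs. Theorem 5 shows that, for the full two-clause class, polynomially many positive examples cannot guarantee one-sided error.

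For hereditary elementary formal systems, the string analogue of subterm programs, polynomial time learning was proved in [10], and with queries in [16]. Both papers bound the number of variable *occurrences* in a head, and [16] needs no bound on the number of clauses. The search in Theorem 7 follows the idea, found in [10, 18], of building clauses only from parts of the examples. Lemma 6, a relative of least generalization [14, 15], is what permits unlimited repetitions.

Arimura [3] and Arias and Khardon [2] learn related classes with any number of clauses. They use stronger queries, such as whether the target theory entails a given clause. Cohen [6] learns certain recursive determinate programs of one or two clauses, using an oracle for the base case in the latter. Theorem 8 uses only the truth values of ground atoms, and allows any fixed number of recursive clauses.

Two ingredients of that theorem are classical. The search for a true atom that the hypothesis fails to cover is in the spirit of Shapiro's method [17]. The notion of a forced set adapts the representation of $c$-term DNF by $c$-CNF [13]. The program in Theorem 5 poses a multiple-instance problem. The computational hardness of such problems is studied in [5], whereas our lower bounds hold for learners with unlimited time.
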